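\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\QOT}{\mathrm{QOT}}
\newcommand{\eps}{\varepsilon}

\title{Quadratically Regularized Optimal Transport:\\ The Localization Lower Bound from the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic regularization of optimal transport produces couplings that are supported in a thin tube around the Monge graph.
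\citet{nguyenchi2026} proved that the width of this tube is at least of order $\eps^{1/(d+2)}$, using a convergence rate for the optimal value that comes from quantization theory.
We give a short direct proof.
By the parallelogram law, the dual slack minus a paraboloid is dominated by a single fiber of the slack, whose positive part has integral $\eps$.
Averaging over the vertex of the paraboloid gives the exponent, with no quantization, partition or exchange argument.
We recover the original theorem with its constants, under weaker hypotheses, and we show that the unspecified constant in it can be replaced by an absolute one.
We also give self-contained proofs of the accompanying mean-squared and affine upper bounds.
\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability distributions through the cheapest coupling between them.
In many applications the coupling itself is the desired output, so its shape matters as much as its cost.

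Let $\mu,\nu$ be compactly supported probability measures on $\R^d$, and let $\Pi(\mu,\nu)$ be the set of their couplings.
For the cost $c(x,y)=\frac12\|x-y\|^2$, put
\[
\OT(\mu,\nu)\coloneqq\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi .
\]
When $\mu$ has a density, the minimizer is $(\mathrm{Id},T)_\#\mu$, where the Monge map $T=\nabla\varphi$ is the gradient of a convex function \citep{brenier1991}.

\paragraph{Quadratic regularization.}
An entropic penalty \citep{cuturi2013} spreads the coupling over the whole support of $P\coloneqq\mu\otimes\nu$, whereas a quadratic penalty lets it stay sparse \citep{blondel2018}.
For $\eps>0$, the quadratically regularized problem (QOT) is
\begin{equation}\label{eq:qot}
\QOT_\eps(\mu,\nu)\coloneqq\min_{\pi\in\Pi(\mu,\nu),\ \pi\ll P}\Big\{\int c\,d\pi+\frac\eps2\Big\|\frac{d\pi}{dP}\Big\|_{L^2(P)}^2\Big\}.
\end{equation}
We write $\pi_\eps$ for the minimizer, $h\coloneqq d\pi_\eps/dP$ for its density, and $\Delta_\eps\coloneqq\QOT_\eps(\mu,\nu)-\OT(\mu,\nu)$ for the value gap.

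\paragraph{Localization near the Monge graph.}
The width of the support around the graph of $T$ is measured by
\[
r\coloneqq\dist(\spt\pi_\eps;\gr T)\qquad\text{or}\qquad b\coloneqq\sup_{(x,y)\in\spt\pi_\eps}\|y-T(x)\|\ \ge r .
\]
The main theorem of \citet[Theorem~3.3]{nguyenchi2026} gives $r\gtrsim\eps^{1/(d+2)}$ for $\eps\le1$.
Their proof has two halves.
The easy half is that a probability density carried by a thin tube is large: $\|h\|_{L^2(P)}^2\gtrsim r^{-d}$.
The exponent comes from the other half, $\|h\|_{L^2(P)}^2\lesssim\eps^{-d/(d+2)}$, which they take from the value-gap rate of \citet{eckstein2024}.
We show that this second half follows in a few lines from one marginal equation.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof of the general lower bound.}
We bound $\|h\|_{L^2(P)}$ directly (Lemma~\ref{lem:slack}) and deduce the lower bound on $r$, both with the original constants and with an explicit one (Theorem~\ref{thm:main}).
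The only result on QOT that we quote is the standard formula \eqref{eq:hinge} for $h$.
\item \textbf{An explicit mean-squared bound.}
The same lemma gives $\Delta_\eps\le9\eps^{2/(d+2)}$, and hence a bound on the mean-squared bias with a dimension-free constant (Corollary~\ref{cor:mse}).
\item \textbf{The affine case.}
We prove the matching upper bound for affine $T$ without quoting a self-transport theorem, with the factor $4$ in place of $8$ (Theorem~\ref{thm:affine}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results.
Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes.
The entire proof of the main theorem is in Appendix~\ref{app:main}; the rest of the appendix treats the two supplementary results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
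Norms are Euclidean, $B(x,t)$ is the closed ball, $\omega_d$ is the volume of $B(0,1)\subset\R^d$, and $[q]_+\coloneqq\max\{q,0\}$.
The graph of $T$ is $\gr T\coloneqq\{(x,T(x)):x\in\R^d\}$.
For $E,E'\subseteq\R^d\times\R^d$ we use the directed Hausdorff distance $\dist(E;E')\coloneqq\sup_{p\in E}\inf_{p'\in E'}\|p-p'\|$.

\subsection{Dual potentials and the slack}
For compactly supported $\mu,\nu$ and $\eps>0$, problem \eqref{eq:qot} has a unique minimizer, and there are continuous functions $f$ on $\spt\mu$ and $g$ on $\spt\nu$ such that
\begin{equation}\label{eq:hinge}
h=\frac{[s]_+}{\eps},\qquad s(x,y)\coloneqq f(x)+g(y)-c(x,y).
\end{equation}
See \citet{nutz2025}, or \citet[Proposition~2.3]{gns2026}.
This is the first-order optimality condition, and it is also the starting point of \citet{nguyenchi2026}.
We call $s$ the slack.
Since $\pi_\eps$ has marginals $\mu$ and $\nu$,
\begin{equation}\label{eq:marginal}
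\int[s(x,y)]_+\,\mu(dx)=\eps\quad(y\in\spt\nu),\qquad
\int[s(x,y)]_+\,\nu(dy)=\eps\quad(x\in\spt\mu).
\end{equation}
These identities hold at every point of the supports because the integrals are continuous in the free variable.

\section{Results}\label{sec:results}

We state the lower bound first and the two upper bounds afterwards.
The following hypotheses will be used.

\begin{assumption}\label{as:ball}
Both $\spt\mu$ and $\spt\nu$ are contained in $B(0,1)$.
\end{assumption}

\begin{assumption}\label{as:nu}
The measure $\nu$ has a Lebesgue density bounded by $\overline\lambda_\nu<\infty$.
\end{assumption}

\begin{assumption}\label{as:lip}
There is a convex $\varphi:\R^d\to\R$ whose gradient $T$ is $L$-Lipschitz, $L>0$, and satisfies $T_\#\mu=\nu$.
\end{assumption}

\paragraph{Remark on assumptions.}
\citet{nguyenchi2026} assume in addition that $\mu$ has a density bounded above and below on a connected Lipschitz domain.
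We do not need this.
In Section~\ref{sec:lb}, the only property of $T$ that we use is that it is $L$-Lipschitz.

\subsection{The general lower bound}\label{sec:lb}

The first lemma replaces the appeal to \citet{eckstein2024}.

\begin{lemma}[Mean slack under any coupling]\label{lem:slack}
Let Assumption~\ref{as:ball} hold and let $\eps\in(0,1]$. Then
\[
\int s\,d\pi\le9\,\eps^{\frac2{d+2}}\qquad\text{for every }\pi\in\Pi(\mu,\nu).
\]
In particular, $\|h\|_{L^2(P)}^2\le9\,\eps^{-\frac d{d+2}}$.
\end{lemma}

\paragraph{Proof sketch.}
For fixed $w$, the function $s(x,y)-2\|\frac{x+y}2-w\|^2$ is a function of $x$ plus a function of $y$.
One point $y_w$ therefore maximizes it for all $x$ at once, so it is at most $s(x,y_w)$.
By \eqref{eq:marginal}, its positive part has $\pi$-integral at most $\eps$.
Averaging over $w\in B(0,1)$ gives the claim.

\begin{theorem}[General lower bound]\label{thm:main}
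Let Assumptions~\ref{as:ball}--\ref{as:lip} hold, and put
\[
C_0\coloneqq\overline\lambda_\nu(1+L^2)^{d/2}\omega_d,\qquad
C_{\mathrm{lin}}\coloneqq\int c\,dP-\OT(\mu,\nu)+\frac12 .
\]
\begin{enumerate}
\item[(i)] For every $\eps\in(0,1]$,
\[
\dist(\spt\pi_\eps;\gr T)\ge(9C_0)^{-1/d}\,\eps^{\frac1{d+2}} .
\]
\item[(ii)] Let $C_{\mathrm{val}}$ be any constant such that $\Delta_\eps\le C_{\mathrm{val}}\,\eps^{2/(d+2)}$ for all $\eps\in(0,1]$. Then
\[
\dist(\spt\pi_\eps;\gr T)\ge
\begin{cases}
(2C_0C_{\mathrm{val}})^{-1/d}\,\eps^{\frac1{d+2}},&0<\eps\le1,\\[2pt]
(2C_0C_{\mathrm{lin}})^{-1/d},&\eps\ge1.
\end{cases}
\]
The value $C_{\mathrm{val}}=9$ is admissible, under Assumption~\ref{as:ball} alone.
\end{enumerate}
\end{theorem}

Part (ii) contains Theorem~3.3 of \citet{nguyenchi2026}, with their constants $c_{\mathrm{sm}}$ and $c_{\mathrm{lg}}$.
Part (i) gives the same rate with no reference to the value gap.
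Since $b\ge r$, both parts also bound the vertical bias from below.

\paragraph{Proof sketch.}
The support has $P$-measure at most $C_0r^d$, so $1\le C_0r^d\|h\|_{L^2(P)}^2$ by Cauchy--Schwarz.
Lemma~\ref{lem:slack} then gives (i).
The constants in (ii) come from $\eps\|h\|_{L^2(P)}^2\le2\Delta_\eps$, and the value $9$ comes from applying the lemma to an optimal plan.

\subsection{An explicit bound on the mean-squared bias}\label{sec:mse}

Theorem~3.6 of \citet{nguyenchi2026} now takes an explicit form.

\begin{corollary}[Mean-squared and tail bounds]\label{cor:mse}
Let Assumptions~\ref{as:ball} and~\ref{as:lip} hold. For $\eps\in(0,1]$ and $t>0$,
\[
\int\|y-T(x)\|^2\,d\pi_\eps\le18L\,\eps^{\frac2{d+2}},\qquad
\pi_\eps\big(\|y-T(x)\|\ge t\big)\le\frac{18L}{t^2}\,\eps^{\frac2{d+2}} .
\]
\end{corollary}

\subsection{Affine Monge maps: a direct pointwise bound}\label{sec:affine}

The next result shows that the exponent in Theorem~\ref{thm:main} is attained.

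\begin{theorem}[Affine case]\label{thm:affine}
Let $\mu$ be compactly supported, let $T(x)=Ax+a$ with $A$ symmetric positive definite, and let $\nu=T_\#\mu$.
Put $\mu_A\coloneqq(A^{1/2})_\#\mu$.
Suppose that $\theta,r_A>0$ satisfy $\mu_A(B(w,t))\ge\theta t^d$ for all $w\in\spt\mu_A$ and $0<t\le r_A$.
Then for $0<\eps\le\theta r_A^{d+2}$,
\[
\sup_{(x,y)\in\spt\pi_\eps}\|y-T(x)\|\le4\sqrt{\lambda_{\max}(A)}\,\Big(\frac\eps\theta\Big)^{\frac1{d+2}} .
\]
\end{theorem}

In the setting and notation of \citet[Theorem~3.7]{nguyenchi2026}, one can take $\theta=\underline\lambda_{\mu_A}\kappa_A\omega_d$.
This gives their bound on the same range of $\eps$, with $4$ in place of $8$.

\paragraph{Proof sketch.}
Their change of variables makes the two marginals equal, and then the two potentials can be taken equal.
Adding the two marginal equations at a maximum point of the potential gives a quadratic inequality for the width of the support.

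\section{Related works}\label{sec:related}

\subsection{Earlier routes to the lower bound}

\paragraph{Through the value gap.}
The statement of Theorem~\ref{thm:main}(ii) and the inequality $1\le C_0r^d\|h\|_{L^2(P)}^2$ are due to \citet{nguyenchi2026}.
We keep that elementary step and reprove it in \eqref{eq:tube}.
The rate for $\Delta_\eps$ that they quote is proved by \citet{eckstein2024} by constructing a competitor.
That construction uses an optimal quantizer of the unregularized plan, its martingale property, a divergence bound for discrete couplings, and the parametrization of \citet{minty1962} to obtain the quantization rate.
For bounded supports one can use a block approximation instead \citep{carlier2017,carlier2023}; a local version appears in \citet{gn2026}.
One must then partition an optimal plan, assemble a new coupling from the pieces, and estimate its cost and its penalty.
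Lemma~\ref{lem:slack} constructs no coupling and uses nothing about the unregularized problem.

\paragraph{Through a four-point comparison.}
The closest earlier argument, and the shortest one we know, is that of \citet[Proposition~2.1]{yang2026}.
It gives two-sided bounds on $P(h>0)$ for general convex penalties.
In the quadratic case its lower bound, combined with $P(\spt\pi_\eps)\le C_0r^d$, yields the rate in Theorem~\ref{thm:main} with an unspecified constant.
Yang also works with the slack and the midpoint $(x+y)/2$.
The proof splits the density at a threshold and partitions the upper part into cubes according to the midpoint.
It then exchanges the endpoints of two pairs in a common cube, integrates over the product of each piece with itself, sums over the cubes, and balances the two sides of the threshold.
Our proof has no threshold, cubes or exchanged pairs.
They are replaced by the pointwise inequality \eqref{eq:dominate} and one integration in $w$.

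\paragraph{Sources of the ingredients.}
Bounding a regularized density through a marginal equation is an established idea; see \citet{stromme2023}, \citet[Lemma~4.2]{wiesel2025} and \citet[Lemma~3.6]{gns2026}.
Those arguments use Lipschitz continuity, which for QOT leads to a slack of order $\eps^{1/(d+1)}$ rather than $\eps^{2/(d+2)}$.
The midpoint is Minty's coordinate, and $y_w$ is a proximal point in the sense of \citet{moreau1965}.
What we add is the use of the single fiber over $y_w$ to control the slack, to second order, along every coupling.

\subsection{Known upper bounds on the support}

Sharp rates were first obtained in dimension one \citep{gn2024} and for self-transport \citep{wiesel2025}.
Interior estimates for regular marginals are due to \citet{gvalani2026} and \citet{ggk2026}, and estimates up to the boundary to \citet{gn2026} and \citet{cheng2026}.
In particular, \citet{gn2026} prove $r\asymp\eps^{1/(d+2)}$ for smooth positive densities on smooth uniformly convex domains.
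These results give much finer information than Theorem~\ref{thm:main}, under stronger hypotheses.

Our two supplementary proofs reuse known steps.
The passage from the value gap to the mean-squared bias and the affine change of variables follow \citet{nguyenchi2026}.
The symmetry of the potentials in self-transport is in \citet{nutz2025}, and bounding the width by the maximum of the potential is Lemma~3.5 of \citet{wiesel2025}.
We replace their gradient estimate by a four-point identity of the kind used by \citet{gvalani2026} and \citet{yang2026}.

\section{Conclusion}\label{sec:conclusion}

The lower bound of order $\eps^{1/(d+2)}$ on the width of the QOT support follows from one marginal equation, the parallelogram law and Cauchy--Schwarz.
The same argument bounds the value gap by $9\eps^{2/(d+2)}$ for $\eps\le1$ and all marginals in the unit ball, in every dimension.

\paragraph{Limitations.}
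The separation of variables is specific to the quadratic cost.
Lemma~\ref{lem:slack} controls averages of the slack, so it does not describe individual fibers of the support.

\paragraph{Open questions.}
We have not optimized the constant $9$, and we do not know its best value.
We also do not know whether the general upper bound on $r$ has a comparably elementary proof.

\begin{thebibliography}{99}

\bibitem[Blondel et~al.(2018)]{blondel2018}
M.~Blondel, V.~Seguy, and A.~Rolet.
Smooth and sparse optimal transport.
In \emph{AISTATS}, 2018.

\bibitem[Brenier(1991)]{brenier1991}
Y.~Brenier.
Polar factorization and monotone rearrangement of vector-valued functions.
\emph{Comm. Pure Appl. Math.}, 44, 1991.

\bibitem[Carlier et~al.(2017)]{carlier2017}
G.~Carlier, V.~Duval, G.~Peyr\'e, and B.~Schmitzer.
Convergence of entropic schemes for optimal transport and gradient flows.
\emph{SIAM J. Math. Anal.}, 49, 2017.

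\bibitem[Carlier et~al.(2023)]{carlier2023}
G.~Carlier, P.~Pegon, and L.~Tamanini.
Convergence rate of general entropic optimal transport costs.
\emph{Calc. Var. Partial Differential Equations}, 62, 2023.

\bibitem[Cheng et~al.(2026)]{cheng2026}
X.~Cheng, L.~Koch, and H.~Xiao.
Global regularity and sparsity for regularised optimal transport.
arXiv:2610.01928.

\bibitem[Cuturi(2013)]{cuturi2013}
M.~Cuturi.
Sinkhorn distances: Lightspeed computation of optimal transport.
In \emph{NeurIPS}, 2013.

\bibitem[Eckstein and Nutz(2024)]{eckstein2024}
S.~Eckstein and M.~Nutz.
Convergence rates for regularized optimal transport via quantization.
\emph{Math. Oper. Res.}, 49, 2024. arXiv:2208.14391.

\bibitem[Gonz\'alez-Sanz and Nutz(2024)]{gn2024}
A.~Gonz\'alez-Sanz and M.~Nutz.
Sparsity of quadratically regularized optimal transport: Scalar case.
arXiv:2410.03353.

\bibitem[Gonz\'alez-Sanz and Nutz(2026)]{gn2026}
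A.~Gonz\'alez-Sanz and M.~Nutz.
Geometry and convergence of quadratically regularized optimal transport I.
arXiv:2609.20400.

\bibitem[Gonz\'alez-Sanz et~al.(2026a)]{ggk2026}
A.~Gonz\'alez-Sanz, R.~S. Gvalani, and L.~Koch.
Sharp local sparsity of regularized optimal transport.
arXiv:2604.00843.

\bibitem[Gonz\'alez-Sanz et~al.(2026b)]{gns2026}
A.~Gonz\'alez-Sanz, M.~Nutz, and A.~J. Stromme.
Finite-sample bounds for regularized optimal transport.
arXiv:2606.25947.

\bibitem[Gvalani and Koch(2026)]{gvalani2026}
R.~S. Gvalani and L.~Koch.
Sparsity and uniform regularity for regularised optimal transport.
arXiv:2601.05130.

\bibitem[Minty(1962)]{minty1962}
G.~J. Minty.
Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Math. J.}, 29, 1962.

\bibitem[Moreau(1965)]{moreau1965}
J.-J. Moreau.
Proximit\'e et dualit\'e dans un espace hilbertien.
\emph{Bull. Soc. Math. France}, 93, 1965.

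\bibitem[Nguyen-Chi et~al.(2026)]{nguyenchi2026}
L.~Nguyen-Chi, N.~Nguyen, and B.~T. Nguyen.
Quadratically regularized optimal transport: Localization bounds and affine case analysis.
In \emph{ICML}, 2026. arXiv:2605.24644.

\bibitem[Nutz(2025)]{nutz2025}
M.~Nutz.
Quadratically regularized optimal transport: Existence and multiplicity of potentials.
\emph{SIAM J. Math. Anal.}, 57, 2025. arXiv:2404.06847.

\bibitem[Stromme(2023)]{stromme2023}
A.~J. Stromme.
Minimum intrinsic dimension scaling for entropic optimal transport.
arXiv preprint, 2023.

\bibitem[Wiesel and Xu(2025)]{wiesel2025}
J.~Wiesel and X.~Xu.
Sparsity of quadratically regularized optimal transport: Bounds on concentration and bias.
2025. Numbering as in arXiv:2410.03425.

\bibitem[Yang(2026)]{yang2026}
J.~Yang.
Sparsity and microscopic uniqueness in divergence-regularized quadratic optimal transport.
arXiv:2612.48914.

\end{thebibliography}

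\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:lb}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Write $z=(x+y)/2$ and fix $w\in\R^d$.
The parallelogram law reads
\[
c(x,y)+2\|z-w\|^2=\|x-w\|^2+\|y-w\|^2 .
\]
Let $y_w$ maximize the continuous function $g(y)-\|y-w\|^2$ on the compact set $\spt\nu$.
For all $(x,y)\in\spt\mu\times\spt\nu$,
\begin{equation}\label{eq:dominate}
\begin{aligned}
s(x,y)-2\|z-w\|^2&=f(x)-\|x-w\|^2+g(y)-\|y-w\|^2\\
&\le f(x)-\|x-w\|^2+g(y_w)-\|y_w-w\|^2\ \le\ s(x,y_w),
\end{aligned}
\end{equation}
where the last step is the first equality applied at $(x,y_w)$.
Take positive parts and integrate against $\pi$, whose first marginal is $\mu$.
By \eqref{eq:marginal},
\begin{equation}\label{eq:key}
\int\big[s(x,y)-2\|z-w\|^2\big]_+\,\pi(dx,dy)\le\eps\qquad\text{for every }w\in\R^d .
\end{equation}

Put $t=\eps^{1/(d+2)}\le1$.
Since $\|z\|\le1$, the ball $B((1-t)z,t)$ lies in $B(0,1)$, and each of its points is within $2t$ of $z$.
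Hence
\[
\int_{B(0,1)}\big[s(x,y)-2\|z-w\|^2\big]_+\,dw\ \ge\ \omega_dt^d\big(s(x,y)-8t^2\big).
\]
Integrating \eqref{eq:key} over $w\in B(0,1)$ and using Fubini's theorem, we get $t^d\big(\int s\,d\pi-8t^2\big)\le\eps=t^{d+2}$, that is, $\int s\,d\pi\le9t^2$.
The last claim is the case $\pi=\pi_\eps$, because $\int s\,d\pi_\eps=\eps\|h\|_{L^2(P)}^2$ by \eqref{eq:hinge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For all $x,y,x'\in\R^d$,
\[
\|y-T(x)\|\le\|y-T(x')\|+L\|x-x'\|\le\sqrt{1+L^2}\,\big\|(x,y)-(x',T(x'))\big\| .
\]
Taking the infimum over $x'$ shows that the fiber of $\spt\pi_\eps$ over $x$ lies in $B(T(x),\sqrt{1+L^2}\,r)$, a ball of $\nu$-measure at most $C_0r^d$.
By Cauchy--Schwarz and Fubini's theorem,
\begin{equation}\label{eq:tube}
1=\Big(\int_{\spt\pi_\eps}h\,dP\Big)^2\le P(\spt\pi_\eps)\,\|h\|_{L^2(P)}^2\le C_0\,r^d\,\|h\|_{L^2(P)}^2 .
\end{equation}
Lemma~\ref{lem:slack} now gives (i).

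For (ii), we have $\|h\|_{L^2(P)}^2\le2\Delta_\eps/\eps$ because $\int c\,d\pi_\eps\ge\OT(\mu,\nu)$.
For $\eps\le1$ the right side is at most $2C_{\mathrm{val}}\,\eps^{-d/(d+2)}$.
For $\eps\ge1$ it is at most $2C_{\mathrm{lin}}$, as one sees by taking $\pi=P$ in \eqref{eq:qot}.
Inserting these two bounds in \eqref{eq:tube} gives the two cases.

Finally, let $\pi_\star$ attain $\OT(\mu,\nu)$.
The function $s+c=f(x)+g(y)$ has the same integral under $\pi_\eps$ and $\pi_\star$.
So for $\eps\le1$, Lemma~\ref{lem:slack} gives
\[
\Delta_\eps\le\int(c+s)\,d\pi_\eps-\int c\,d\pi_\star=\int s\,d\pi_\star\le9\,\eps^{\frac2{d+2}} .\qedhere
\]
\end{proof}

\subsection{Proof for Section~\ref{sec:mse}}

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
Let $\varphi^*$ be the convex conjugate of $\varphi$, and put $D(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge0$.
Then $D=0$ on $\gr T$; in particular $\varphi^*$ is bounded on $\spt\nu=T(\spt\mu)$.
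Since $D-c$ is a function of $x$ plus a function of $y$, its integral is the same under every coupling.
The minimum of $\int D\,d\pi$ over $\Pi(\mu,\nu)$ is $0$, attained at $(\mathrm{Id},T)_\#\mu$.
Therefore
\[
\int D\,d\pi_\eps=\int c\,d\pi_\eps-\OT(\mu,\nu)\le\Delta_\eps\le9\,\eps^{\frac2{d+2}} .
\]
Put $p=(y-T(x))/L$.
As $\nabla\varphi$ is $L$-Lipschitz,
\[
\varphi^*(y)\ge\langle x+p,y\rangle-\varphi(x+p)\ge\langle x,y\rangle-\varphi(x)+\langle p,y-T(x)\rangle-\tfrac L2\|p\|^2 .
\]
This says that $\|y-T(x)\|^2\le2L\,D(x,y)$.
Integration gives the first bound, and Markov's inequality gives the second.
\end{proof}

\subsection{Proof for Section~\ref{sec:affine}}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
\textbf{Step 1: symmetric form.}
Put $u=A^{1/2}x$ and $v=A^{-1/2}(y-a)$.
Then $\langle u,v\rangle=\langle x,y-a\rangle$ and $y-T(x)=A^{1/2}(v-u)$.
In these variables $\pi_\eps$ becomes a coupling $\widehat\pi\in\Pi(\mu_A,\mu_A)$.
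Its density with respect to $\mu_A\otimes\mu_A$ is $[\sigma]_+/\eps$, where
\[
\sigma(u,v)=F(u)+G(v)-\tfrac12\|u-v\|^2
\]
and $F,G$ are continuous on $K=\spt\mu_A$.

Let $\sigma'(u,v)=\sigma(v,u)$.
The difference $\sigma-\sigma'$ is a function of $u$ plus a function of $v$.
By \eqref{eq:marginal}, $[\sigma]_+-[\sigma']_+$ has integral zero in each variable separately.
Integrating against $\mu_A\otimes\mu_A$, we obtain
\[
\int\big([\sigma]_+-[\sigma']_+\big)^2\le\int\big([\sigma]_+-[\sigma']_+\big)(\sigma-\sigma')=0 .
\]
By continuity $[\sigma]_+=[\sigma']_+$ on $K\times K$, and so both equal $[(\sigma+\sigma')/2]_+$.
Replacing $F$ and $G$ by their average, we may assume that $F=G$.

\textbf{Step 2: the width.}
Let $w$ maximize $F$ on $K$, and let $\beta$ be the maximum of $\|u-v\|$ on $\spt\widehat\pi$.
Since $\sigma\ge0$ on $\spt\widehat\pi$, we have $\beta^2/2\le2F(w)$.
Put $t=(\eps/\theta)^{1/(d+2)}\le r_A$ and $m=\mu_A(B(w,t))$, so that $\eps\le t^2m$.
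For $(u,v)\in\spt\widehat\pi$ with $u\in B(w,t)$,
\[
\sigma(u,w)+\sigma(w,v)=2F(w)+\sigma(u,v)-\langle u-w,v-w\rangle\ge\tfrac12\beta^2-t(t+\beta).
\]
These pairs have $\widehat\pi$-measure $m$, and by \eqref{eq:marginal} the integral of the left side over them is at most $2\eps\le2t^2m$.
Thus $\frac12\beta^2-t(t+\beta)\le2t^2$, which gives $\beta\le(1+\sqrt7)\,t\le4t$.
The theorem follows from $\|y-T(x)\|\le\sqrt{\lambda_{\max}(A)}\,\|v-u\|$.
\end{proof}

\end{document}
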